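# A DIRECT PROOF OF ASYMPTOTIC NORMALITY IN SINGLE-INDEX MODELS WITH FIXED CENSORED RESPONSES, UNDER A DESIGN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a self-contained proof that the profile least-squares index estimator of Huang, Li, Liang and Tang (2020) is root-$n$ consistent and asymptotically normal. Their theorem needs two amendments: the covariance is in general a sandwich, and we add a condition on the design. A counterexample shows that smoothness of the covariate density on its support cannot replace this condition. The condition holds for all of their bandwidths if the index density is bounded away from zero on its supporting interval and the covariates have a smooth mean given the index. It also admits vanishing densities. The proof treats the untrimmed global minimizer, and uses elementary bounds on the smoother matrix and three standard tail inequalities.

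*Key words and phrases:* Fixed censoring, Hanson–Wright inequality, profile least-squares, single-index model, smoother matrix.

## 1. Introduction

A response measured with a detection limit is censored at a fixed point. If the latent response follows a single-index model, then so does the mean of the censored one, with the same index and a new link. Building on Lewbel and Linton (2002), Huang et al. (2020) used this fact to estimate the index by profile least-squares. Their main result, Theorem 1, asserts root-$n$ consistency and asymptotic normality.

Results of this type go back to Ichimura (1993) and Härdle, Hall and Ichimura (1993). The usual proofs establish uniform convergence of a kernel estimator and its derivatives, or expand the criterion into degenerate U-processes (Sherman, 1994; Delecroix, Hristache and Patilea, 2006; Hristache, Li and Patilea, 2016). They trim observations at which the index density is small. The closest result is that of Liang et al. (2010), from which Huang et al. take their estimator and bandwidth range. Kuchibhotla and Patra (2020) treat a different estimator, based on splines.

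In this paper we work with the smoother matrix itself, as Speckman (1988) did for partially linear models. We never compute the limit of a kernel average, and need no uniform convergence theorem or U-process. The proof rests on two observations.

1. For every design, the local linear smoother has $O(1/h)$ degrees of freedom. It therefore cannot fit much better than the conditional mean given the index. This puts the global minimizer within $o(h)$ of the true index in one step.
2. At that distance the smoother is only slightly perturbed, apart from a few nearly empty windows. Because it reproduces linear functions, an exact identity gives the effect of the perturbation.

We prove an amended statement, not the printed one. The estimator is unchanged, but we correct the covariance, make some conventions explicit, and add Assumption B on the design. Example 4.3 shows that the conclusion can fail without B, and Remark 2 says what remains uncovered. We do not treat the link estimator or the linearity test.

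Section 2 sets up the model, and Section 3 states the results. Section 4 examines Assumption B. The proofs are in the Supplementary Materials that follow it.

## 2. Model and Methods

### 2.1 Model

Let $(X_i,\epsilon_i)$ be i.i.d., with $\epsilon_i$ independent of $X_i$, and with $X_i$ in a compact set $D_X\subset\mathbb R^d$, $d\ge2$. We observe $X_i$ and
$$Y_i=\max(Y_i^*,0),\qquad Y_i^*=m(U_i)-\epsilon_i,\qquad U_i=X_i^\top\beta_0 .$$
The parameter set $\Theta$ is a compact set of unit vectors with positive first coordinate. It contains a neighborhood of $\beta_0$ in the sphere.

Put $r(u)=E\max\{m(u)-\epsilon,0\}$ and $e_i=Y_i-r(U_i)$. Then
$$E(e_i\mid X_i)=0,\qquad E(e_i^2\mid X_i)=\tau^2(U_i),\qquad |e_i|\le|\epsilon_i|+E|\epsilon| \tag{2.1}$$
for some function $\tau$. Censoring plays no further part.

### 2.2 Profile least-squares estimator of $\beta$

Bold letters stack the observations. Thus $\mathbf Y=\mathbf r+\mathbf e$ with $\mathbf r_i=r(U_i)$, and $\mathbf X$ is $n\times d$. For $t\in\mathbb R^n$, define the smoother matrix $S(t)$ by letting $\{S(t)\mathbf Y\}_i$ be the intercept $a$ that minimizes
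$$\sum_{j=1}^n\{Y_j-a-a'(t_j-t_i)\}^2K\{(t_j-t_i)/h\}$$
over $(a,a')$. The profile criterion is
$$Q(\beta)=\|\mathbf Y-S(\mathbf X\beta)\mathbf Y\|^2 .$$
The estimator $\hat\beta$ is any measurable minimizer of $Q$ over $\Theta$. Minimization to within $1/n$ is enough.

## 3. Asymptotic Properties

We list only those parts of Assumptions A.1–A.4 of Huang et al. (2020) that we use.

**Assumption A.1.** The error $\epsilon$ is symmetric about zero, and $E|Y^*|^\nu<\infty$ for some $\nu\ge3$.

**Assumption A.2.** (i) The function $r$ is $C^2$ on an interval containing $\{x^\top\beta_0:x\in D_X\}$. (ii) $X$ has a density $f_X$ that is continuous on $D_X$, and $r'(x^\top\beta_0)f_X(x)\ne0$ at some interior point of $D_X$. (iii) $P\{\epsilon<m(u^*)\}=1$ at a maximizer $u^*$ of $r$ over $\{x^\top\beta_0:x\in D_X\}$.

**Assumption A.3.** $nh^8\to0$ and $nh^{3+3/(\nu-1)}/\log n\to\infty$.

**Assumption A.4.** The kernel $K\ge0$ is $C^2$ on $\mathbb R$, vanishes outside $[-1,1]$, and has $K(0)>0$.

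Two conventions are explicit here. The link must be non-constant where the data lie, since otherwise $\beta_0$ is not identified. We also need $K(0)>0$, since otherwise the fit at an isolated observation is undefined.

Assumption A.2(iii) is their condition $q(\lambda_r)=1$. Together with symmetry, it makes $\epsilon$ bounded. We use A.1 and A.2(iii) only to know that $\epsilon$ is sub-Gaussian, so the proof also covers normal errors.

To state the design condition, fix bounded versions of the density $f_U$ of $U$ and of $\mu(u)=E(X\mid U=u)$. Let $\mathcal I$ be a finite union of non-degenerate compact intervals with $P(U\in\mathcal I)=1$. Put $L=\log^2n$, and for $u\in\mathcal I$ define
$$\mathcal I_u=\mathcal I\cap[u-2h,u+2h],\qquad \bar f(u)=\sup_{\mathcal I_u}f_U,\qquad J=\{u\in\mathcal I:nh\bar f(u)<L^2\}.$$
Let $\omega_0(u)$ and $\omega_1(u)$ be the uniform distances on $\mathcal I_u$ from $\mu$ to the constant functions and to the affine functions. Write $|J|$ for the length of $J$.

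**Assumption B.** For some such $\mathcal I$, the following hold.

(i) For each $a>0$ there is a $C_a$ such that $h\bar f(u)\le C_a\{P(|U-u'|\le ah)+1/n\}$ for all large $n$, $u\in\mathcal I$ and $u'\in\mathcal I_u$.

(ii) $E\omega_0(U)=O(h)$ and $E\omega_1(U)=O(h^2)$.

(iii) $|J|+\int_{\mathcal I}\omega_0=O(n^{1/2-\kappa}h^2)$ for some $\kappa>0$.

Part (i) excludes spikes narrower than the bandwidth. Part (ii) asks that $\mu$ be smooth on average, and (iii) mainly limits the region of nearly empty windows. All three are immediate when $f_U$ is bounded away from zero on $\mathcal I$ and $\mu$ is $C^2$.

Let $Z=X-\mu(U)$, and put
$$V=E\{r'(U)^2ZZ^\top\},\qquad W=E\{\tau^2(U)r'(U)^2ZZ^\top\}.$$

**Theorem 1.** *Under Assumptions A.1–A.4 and B,*
$$\sqrt n(\hat\beta-\beta_0)=V^+\frac1{\sqrt n}\sum_{i=1}^ne_ir'(U_i)Z_i+o_P(1)\xrightarrow{D}N(0,V^+WV^+),$$
*where $V^+$ is the Moore–Penrose inverse of $V$.*

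The theorem follows from two propositions, one for each observation in Section 1.

**Proposition 1.** *Under A.1–A.4 there is a constant $C$ such that $\|\hat\beta-\beta_0\|^2\le C\{h^4+(nh)^{-1}\}$ with probability tending to one.*

**Proposition 2.** *Under A.1–A.4 and B, uniformly in $\|\delta\|\le h/L^2$,*
$$Q(\beta_0+\delta)-Q(\beta_0)=n\delta^\top V\delta-2\sum_{i=1}^ne_ir'(U_i)Z_i^\top\delta+o_P(1+n\|\delta\|^2).$$

**Remark 1.** Huang et al. write the covariance as $W_0^+$, the generalized inverse of one weighted second moment of $Z$. Our limit has this form, with weight $r'^2/\tau^2$, when $\tau$ is constant. Censoring generally makes $\tau$ vary, and then the sandwich familiar from Ichimura (1993) is required. We refer to the statement in their accepted manuscript, and have not consulted its online supplement.

**Remark 2.** Huang et al. assume that $f_X$ is $C^3$. If this means $C^3$ on $D_X$, as their uniform simulation design requires, then their theorem is false as stated, by Example 4.3. If it means $C^3$ on $\mathbb R^d$, then B(ii) is automatic, and so is B(iii) when $\nu<4$, by Example 4.2. Under this second reading we do not decide whether the remaining parts of B can be dropped.

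## 4. Examples

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use the inequality of Glaeser (1963): if $g\ge0$ on $\mathbb R$ and $|g''|\le C$, then $g'^2\le2Cg$, so $\sqrt g$ is Lipschitz. It holds because $g(x)+sg'(x)+Cs^2/2\ge0$ for all $s$.

**Example 4.1.** Suppose that on each component of $\mathcal I$ we have $cg^\alpha\le f_U\le Cg^\alpha$, where $\alpha\ge0$ and $g\ge0$ is concave and positive in the interior. Suppose also that $\mu$ is Lipschitz, with a derivative of bounded variation. Then B holds for every bandwidth in A.3 if $\alpha\le4$. It holds for every $\alpha$ if $nh^4\ge1$, which A.3 eventually gives when $\nu\le4$.

For (i), let $\mathcal I'=\mathcal I\cap[u'-4h,u'+4h]$, which is an interval for small $h$. Concavity gives $g(y)\ge\operatorname{dist}(y,\partial\mathcal I')\sup_{\mathcal I'}g/(8h)$ on $\mathcal I'$. Raise this to the power $\alpha$ and integrate over $|y-u'|\le ah$.

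For (ii), we have $\omega_0\le Ch$, and $\omega_1(u)$ is at most $Ch$ times the variation of $\mu'$ on $\mathcal I_u$. That variation has integral $O(h)$.

For (iii), we have $\int\omega_0\le Ch$ and $|J|\le C\{L^2/(nh)\}^{1/\alpha}$, with $J$ eventually empty if $\alpha=0$. This suffices when $nh^4\ge1$. When $\alpha\le4$, use $(nh)^{-1/4}=(nh^3)^{-3/4}n^{1/2}h^2$.

By the Brunn–Minkowski inequality, the condition on $f_U$ holds with $\alpha=d-1$ whenever $D_X$ is convex and $f_X$ is positive on it. The uniform design on a square, used by Huang et al., has $\alpha=1$ and a piecewise linear $\mu$. It is therefore covered for all their bandwidths.

**Example 4.2.** Let $f_X$ be $C^k$ on $\mathbb R^d$, $k\ge2$, with no lower bound or shape restriction. Take $\mathcal I$ to be an interval.

Part (ii) always holds. Apply Glaeser's inequality to $f_U$, and to $Cf_U$ plus a coordinate of $\mu f_U$. This gives $\|\mu'\|\le Cf_U^{-1/2}$ and then $\|\mu''\|\le C/f_U$. Where $f_U(u)/h^2$ is large, $f_U$ is comparable to $f_U(u)$ on $\mathcal I_u$, so
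$$\omega_0(u)\le Chf_U(u)^{-1/2},\qquad \omega_1(u)\le Ch^2/f_U(u).$$
Elsewhere these bounds hold because $\mu$ is bounded. Taking expectations gives (ii).

Part (iii) is trivial when $nh^4\ge n^c$, which A.3 gives when $\nu<4$.

On a window of length $O(h)$, $f_U$ is within $O(h^k)$ of a polynomial of degree less than $k$. Equivalence of norms on such polynomials gives $h\bar f(u)\le C_a\{P(|U-u'|\le ah)+h^{k+1}\}$. Hence (i) holds if $nh^{k+1}=O(1)$.

In particular, B holds for every compactly supported $C^4$ density on $\mathbb R^d$ when $h\asymp n^{-1/5}$.

**Example 4.3.** Assumption B cannot simply be deleted. Take $d=2$, $\beta_0=(1,0)^\top$, $h=n^{-1/5}$ and $m(u)=u+3/2$. Let $\epsilon$ have a smooth symmetric density with support $[-1,1]$. For integers $n_1\ge8$ and $n_{k+1}\ge2n_k$, to be chosen inductively, put
$$B_k=[-1,0]\cup\bigcup_{1\le j\le k}[2^{-j},2^{-j}+1/n_j].$$
Let $X=(U,T)^\top$ be uniform on the compact set $D_X=B_\infty\times[-1,1]$. The model satisfies the assumptions of Huang et al., with $f_X$ constant on $D_X$.

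Let $n=n_k$. With probability bounded away from zero, strip $k$ contains exactly three observations and the later strips contain none. Condition on this event. The other $n-3$ observations form an independent sample with uniform design on $B_{k-1}\times[-1,1]$, and that design satisfies B.

Write $\beta=(\sqrt{1-\theta^2/n},\theta/\sqrt n)^\top$ with $|\theta|\le k$. Fix $k$ and let $n_k\to\infty$. Eventually no window joins the triple to the other points. Then $Q=Q_1(\theta)+Q_2(\theta)$, where $Q_2$ is the contribution of the triple. By Proposition 2 and $\tau^2\le1$, the infimum of $Q_1(\theta)-Q_1(0)$ is asymptotically at least $-\chi^2_1$, independently of the triple.

Within the triple, all kernel weights tend to $K(0)$. Hence $Q_2(0)=\rho_U+o_P(1)$, while $Q_2(\theta)=\rho_T+o_P(1)$ uniformly in $1/k\le|\theta|\le k$. Here $\rho_U$ and $\rho_T$ are the residual sums of squares from the simple linear regressions of the three $\epsilon_i$ on $U_i$ and on $T_i$. This pair is exchangeable, its entries differ almost surely, and its law is free of $k$ and $n$. Thus $P(\rho_T-\rho_U>\chi_1^2)$ is a positive constant.

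Choosing each $n_k$ large enough, we obtain
$$P\{1/k\le\sqrt{n_k}\,|\hat\beta_2|\le k\}\le1-c\qquad\text{for all }k.$$
So $\sqrt n\hat\beta_2$ has no non-degenerate normal limit.

## Supplementary Materials

### S1. Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. By A.3, both $1/h$ and $nh^3$ eventually exceed a positive power of $n$, and hence any power of $L$.

An event holds *with high probability* (whp) if it fails with probability at most $e^{-cL}$ for large $n$. Polynomially many such events, with a common $c$, hold simultaneously whp. We use the Hoeffding and Bernstein inequalities (Vershynin, 2018, Theorems 2.6.3 and 2.8.4) and the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), in the following forms.

**(P1)** Let $\xi$ have independent centered coordinates with $E\exp(\xi_i^2/C)\le2$. For a fixed vector $a$ and matrix $A$, whp
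$$|a^\top\xi|\le L\|a\|,\qquad|\xi^\top A\xi-E\xi^\top A\xi|\le L\|A\|_F .$$

**(P2)** If a sum of independent $[0,C]$-valued variables has mean $\lambda$, then whp it lies in $[\lambda/2-L,2\lambda+L]$.

By (2.1), (P1) applies to $\mathbf e$ given $\mathbf X$. In particular, $\max_i|Y_i|\le CL$ whp.

Fix $a_0\in(0,1)$ with $K\ge c$ on $[-a_0,a_0]$. For $t\in\mathbb R^n$, put
$$N_i=\#\{j:|t_j-t_i|\le2h\},\qquad\Delta_i=\min\{h,\min_{j\ne i}|t_j-t_i|\}.$$

**Lemma 1.** *Let $\|t\|_\infty\le C$ and $S=S(t)$.*

*(a) $S\mathbf 1=\mathbf 1$, $St=t$, and $S_{ij}=0$ when $|t_i-t_j|\ge h$.*

*(b) $\sum_i|S_{ii}|+\|S\|_F^2\le C/h$, and the matrix $(|S_{ij}|)$ has operator norm at most $C$.*

*(c) If $\Delta_i>0$ and $\|v\|_\infty\le h/2$, then $\sum_j|S_{ij}(t+v)-S_{ij}(t)|\le CN_i^2\|v\|_\infty/\Delta_i$.*

*Proof.* Fix $i$ and put $x_j=(t_j-t_i)/h$. For $j\ne i$, let $p_j=K(x_j)^{1/2}$ and $y_j=p_jx_j$. Let $z=y/\|y\|$, with $z=0$ if $y=0$. Eliminating the slope from the least-squares problem gives
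$$S_{ij}=\frac{w_j}{\sum_kw_k},\qquad w_i=K(0),\qquad w_j=p_j^2-(p^\top z)p_jz_j\quad(j\ne i).$$
Here $\sum_kw_k\ge K(0)$ and $\sum_kw_kx_k=0$. This proves (a).

For (b), write $S_{ij}=K(x_j)\ell(x_j)$ with $\ell$ affine. By (a), $\sum_jK(x_j)\ell(x_j)^2=\ell(0)$. Cut the line into bins of length $a_0h$. Let $H$ be the orthogonal projection onto the vectors that are affine in $t_j$ within each bin. Then
$$\ell(0)^2=\Big\{\sum_jH_{ij}\ell(x_j)\Big\}^2\le H_{ii}\sum_{j\text{ in the bin of }i}\ell(x_j)^2\le CH_{ii}\,\ell(0).$$
Hence $|S_{ii}|+\sum_jS_{ij}^2\le C\ell(0)\le CH_{ii}$. The $H_{ii}$ sum to at most 2 in each of the $O(1/h)$ occupied bins, which gives the first bound. The rows of one bin form a block of bounded Frobenius norm, and each column meets boundedly many blocks. This gives the second.

For (c), let primes denote values at $t+v$. At most $N_i$ coordinates are involved, and $\sqrt K$ is Lipschitz, so
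$$\|p'-p\|+\|y'-y\|\le CN_i^{1/2}\|v\|_\infty/h .$$
Also $\|y\|\ge\|p\|\Delta_i/h$ and $\|y\|\,\|z'-z\|\le2\|y'-y\|$. Changing first $z$ and then $p$, we get
$$\sum_j|w_j'-w_j|\le2\|p\|^2\|z'-z\|+2(\|p\|+\|p'\|)\|p'-p\|\le CN_i\|v\|_\infty/\Delta_i .$$
Since $\sum_j|w_j|\le CN_i$ and both denominators are at least $K(0)$, (c) follows. ∎

We write $\eta_{ij}=r(U_j)-r(U_i)-r'(U_i)(U_j-U_i)$. It is $O(h^2)$ when $|U_j-U_i|\le2h$.

### S2. Proof of Proposition 1

*Step 1: an upper bound at $\beta_0$.* Let $S=S(\mathbf U)$ and $b=(I-S)\mathbf r$. By Lemma 1, $b_i=-\sum_jS_{ij}\eta_{ij}$ and $\|b\|^2\le Cnh^4$. By (P1) and Lemma 1(b), whp
$$Q(\beta_0)-\|\mathbf e\|^2=\|b\|^2+2b^\top(I-S)\mathbf e+\mathbf e^\top(S^\top S-2S)\mathbf e\le C(nh^4+1/h). \tag{S.1}$$

*Step 2: a lower bound at a fixed $\beta\in\Theta$.* Put $t=\mathbf X\beta$, $g=E(\mathbf Y\mid t)$, $\zeta=\mathbf r-g$ and $\xi=\mathbf Y-g=\mathbf e+\zeta$.

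The $t_i$ have a density bounded uniformly in $\beta$. So the probability of finding $k$ disjoint pairs, each at distance less than $n^{-3}$, is at most $(C/n)^k$. If $3k$ indices have $\Delta_i<n^{-3}$, then there are $k$ such pairs. Hence whp at most $CL$ indices have $\Delta_i<n^{-3}$.

Replace those rows of $S(t)$ by the corresponding rows of the identity. The resulting matrix $\tilde S$ depends only on $t$ and still satisfies Lemma 1(b). Let $\tilde R=I-\tilde S$, and let $z$ be the unit vector along $\tilde Rg$, or zero if $\tilde Rg=0$. Project orthogonally to $z$, and apply (P1) to $\xi$ given $t$. Whp,
$$\|\tilde R\mathbf Y\|^2\ge\|\tilde R\xi\|^2-(z^\top\tilde R\xi)^2\ge\|\xi\|^2-2\xi^\top\tilde S\xi-CL^2\ge\|\xi\|^2-C/h .$$
By (P1) given $\mathbf X$, and then (P2), whp
$$\|\xi\|^2-\|\mathbf e\|^2\ge\|\zeta\|^2-2L\|\zeta\|\ge nE\zeta_1^2/4-CL^2 .$$

Let $\gamma=\beta_0-(\beta^\top\beta_0)\beta$. Then $\|\gamma\|=\|\beta-\beta_0\|\,\|\beta+\beta_0\|/2\ge c\|\beta-\beta_0\|$. By A.2 there is a ball on which $f_X\ge c$ and $|r'(x^\top\beta_0)|\ge c$. It contains a cube of fixed size with an edge parallel to $\gamma$. Along that direction $x^\top\beta$ is constant, while $r(x^\top\beta_0)$ has slope at least $c\|\gamma\|$ in absolute value. Integrating over the cube gives $E\zeta_1^2\ge c\|\gamma\|^2$. Thus, whp,
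$$\|\tilde R\mathbf Y\|^2\ge\|\mathbf e\|^2+cn\|\beta-\beta_0\|^2-C/h . \tag{S.2}$$

*Step 3: all $\beta$.* Whp (S.2) holds at every point of an $n^{-7}$-net of $\Theta$ of polynomial size. Let $\beta$ be the net point nearest to $\hat\beta$. By Lemma 1(c), passing from $\beta$ to $\hat\beta$ changes each residual with $\Delta_i\ge n^{-3}$ by at most $CLn^{-2}$. The other coordinates of $\tilde R\mathbf Y$ are zero, and $\|\tilde R\mathbf Y\|\le CL\sqrt n$. Hence $Q(\hat\beta)\ge\|\tilde R\mathbf Y\|^2-1$. Comparing (S.2) with (S.1) proves the proposition. ∎

### S3. Proof of Proposition 2

From now on, $N_i$ and $\Delta_i$ refer to $t=\mathbf U$, and all bounds are uniform in $\|\delta\|\le h/L^2$. Terms of order $o_P(\sqrt n\|\delta\|)$ or $o_P(n\|\delta\|^2)$ are negligible. Call row $i$ *sparse* if $U_i\in J$, and *dense* otherwise.

*Step 1: sparse rows are negligible.* By (P2), whp every sparse row has $N_i\le CL^2$. By Lemma 1, its squared residual changes by at most $CL^7\|\delta\|/\Delta_i$ between $\beta_0$ and $\beta_0+\delta$. With probability tending to one, all $\Delta_i\ge n^{-3}$. For $U_i\in J$,
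$$E\{\Delta_i^{-1}1(\Delta_i\ge n^{-3})\mid U_i\}\le h^{-1}+2n\bar f(U_i)\int_{n^{-3}}^h\frac{ds}s\le CL^3/h .$$
The expected number of sparse rows is at most $L^2|J|/h$. Their total contribution is therefore $O_P(L^{12}|J|h^{-2})\|\delta\|$, which is negligible by B(iii).

*Step 2: dense rows are smooth.* Let $M_{ij}=1(|U_j-U_i|\le2h)/N_i$. Its row sums are 1. The values $1/N_i$ sum to at most 1 over the points in any interval of length $2h$. So the column sums are at most 2, a bound of the kind used by Stone (1977), and
$$\|M\|^2\le2,\qquad\|M\|_F^2=\sum_iN_i^{-1}\le C/h .$$

Let $i$ be dense. For large $n$, one of the points $U_i\pm a_0h/2$, say $u'$, lies in $\mathcal I$. By B(i) and (P2), whp $N_i\asymp nh\bar f(U_i)$, and the intervals of radius $a_0h/8$ about $U_i$ and about $u'$ each contain at least $cN_i$ of the $U_k$. We work on the event that this holds for every dense $i$. This event depends only on $\mathbf U$.

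Let $\|t-\mathbf U\|_\infty\le a_0h/32$ and $x_k=(t_k-t_i)/h$. The two groups of $x_k$ lie in $[-a_0,a_0]$, at least $a_0/8$ apart. Hence $\Sigma_i=\sum_kM_{ik}K(x_k)(1,x_k)^\top(1,x_k)$ has eigenvalues at least $c$, and
$$S_{ij}(t)=M_{ij}K(x_j)\,(1,0)\Sigma_i^{-1}(1,x_j)^\top .$$

Define $R=I-S(\mathbf U)$ and $D=S(\mathbf U+v)-S(\mathbf U)$, and let $\dot S[v]$ be the derivative of $S$ at $\mathbf U$ in the direction $v$. In all three matrices, set the sparse rows to zero. Along $v$, each $x_k$ moves at the constant rate $(v_k-v_i)/h$. Differentiating the last display once and twice gives, for $\|v\|_\infty\le a_0h/32$,
$$|D_{ij}|\le CM_{ij}\|v\|_\infty/h,\qquad|D_{ij}-\dot S_{ij}[v]|\le CM_{ij}\|v\|_\infty^2/h^2, \tag{S.3}$$
and, for every $v$,
$$\sum_j|\dot S_{ij}[v]|+N_i|\dot S_{ii}[v]|\le\frac Ch\sum_kM_{ik}|v_k-v_i| . \tag{S.4}$$
Also $|S_{ij}(\mathbf U)|\le CM_{ij}$ on dense rows. So the vector $b$, now defined as $R\mathbf r$, has entries $O(h^2)$.

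By Lemma 1(a), $D\mathbf 1=0$ and $R\mathbf U=(R-D)(\mathbf U+v)=0$. Thus $D\mathbf U=(R-D)v$, and we obtain the exact identity
$$(D\mathbf r)_i=r'(U_i)\{(R-D)v\}_i+\sum_jD_{ij}\eta_{ij}. \tag{S.5}$$
It is a finite-sample form of the known fact that the profiled regression function has gradient $r'(U)Z$ at $\beta_0$ (Newey, 1994).

*Step 3: the main terms.* Take $v=\mathbf X\delta$ and $A=D^\top D-R^\top D-D^\top R$. The contribution of the dense rows to $Q(\beta_0+\delta)-Q(\beta_0)$ is
$$\mathbf Y^\top A\mathbf Y=\|D\mathbf r\|^2-2b^\top D\mathbf r+2\mathbf e^\top A\mathbf r+\mathbf e^\top A\mathbf e . \tag{S.6}$$
By (S.3), $\|D\|\le C\|\delta\|/h\le C/L^2$ and $\|A\|_F+\|D\|_F\le C\|\delta\|h^{-3/2}$.

Write $\mathbf X=\mathbf Z+\boldsymbol\mu$, and let $\mathbf G$ have rows $r'(U_i)Z_i^\top$. Given $\mathbf U$, the rows of $\mathbf Z$ are independent, centered and bounded, and so are those of $\mathbf G$. Lemma 1(b) and the count of sparse rows give $\|R-I\|_F^2=O_P(L^2/h)$. Computing conditional variances, we get
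$$\|R\mathbf Z-\mathbf Z\|_F^2+\|R^\top\mathbf G-\mathbf G\|_F^2=O_P(L^2/h).$$
Row $i$ of $R\boldsymbol\mu$ is $O\{\omega_1(U_i)\}$, and $\omega_1$ is bounded. So $\|R\boldsymbol\mu\|_F^2=O_P(nh^2)$ by B(ii). Insert these bounds in (S.5), and then in $A\mathbf r=(D-R)^\top D\mathbf r-D^\top b$. This gives
$$\|D\mathbf r-\mathbf G\delta\|+\|A\mathbf r+\mathbf G\delta\|=O_P(\sqrt n\|\delta\|/L^2).$$
By the law of large numbers, $\|D\mathbf r\|^2=n\delta^\top V\delta+o_P(n\|\delta\|^2)$.

Apply (P1), given $\mathbf X$, on an $n^{-7}$-net of values of $\delta$. We obtain
$$|\mathbf e^\top(A\mathbf r+\mathbf G\delta)|+|\mathbf e^\top A\mathbf e-E(\mathbf e^\top A\mathbf e\mid\mathbf X)|=o_P(\sqrt n\|\delta\|).$$
The differentiation in Step 2 shows that $D$ is $(C/h)$-Lipschitz in $\delta$ in operator norm, so passing from the net to all $\delta$ costs $o_P(1)$. Finally,
$$E(\mathbf e^\top A\mathbf e\mid\mathbf X)=\sum_{i,j}\tau^2(U_j)(D_{ij}^2-2R_{ij}D_{ij}),$$
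where $\tau$ is bounded and $\|D\|_F^2=o(n\|\delta\|^2)$. Up to $o_P(1+n\|\delta\|^2)$, therefore, (S.6) equals
$$n\delta^\top V\delta-2\mathbf e^\top\mathbf G\delta-2\sum_{i,j}\Gamma_{ij}D_{ij},\qquad\Gamma_{ij}=b_i\{r(U_j)-r(U_i)\}+\tau^2(U_j)R_{ij}.$$

*Step 4: the last sum is negligible.* When $M_{ij}>0$, we have $|\Gamma_{ij}|\le C\{h^3+N_i^{-1}+1(i=j)\}$. By (S.3), replacing $D$ by $\dot S[\mathbf X\delta]$ costs at most $C(nh+h^{-3})\|\delta\|^2=o(n\|\delta\|^2)$.

It remains to show that the linear form $\Lambda(v)=\sum_{i,j}\Gamma_{ij}\dot S_{ij}[v]$ is $o_P(\sqrt n)$ at each column of $\mathbf Z$ and of $\boldsymbol\mu$. Its coefficients depend only on $\mathbf U$. By (S.4) and the Cauchy–Schwarz inequality,
$$|\Lambda(v)|\le\frac Ch\sum_i(h^3+N_i^{-1})\sum_kM_{ik}|v_k-v_i|\le C(nh^4+h^{-3})^{1/2}\|v\| .$$
So its coefficient vector has squared norm $o(n)$. At a column of $\mathbf Z$, it thus has conditional mean zero and conditional variance $o(n)$, as required.

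Now let $v$ be a column of $\boldsymbol\mu$. The right side of (S.4) is then at most $C\omega_0(U_i)/h$. Differentiating (S.5) gives
$$(\dot S[v]\mathbf r)_i=r'(U_i)(Rv)_i+\sum_j\dot S_{ij}[v]\eta_{ij}=O\{\omega_1(U_i)+h\omega_0(U_i)\}.$$
Since $N_i\ge cnhf_U(U_i)$ on dense rows, B(ii) yields
$$|\Lambda(v)|\le C\sum_i\Big\{h^2\omega_1(U_i)+h^3\omega_0(U_i)+\frac{\omega_0(U_i)}{nh^2f_U(U_i)}\Big\}=O_P\Big(nh^4+h^{-2}\int_{\mathcal I}\omega_0\Big).$$
This is $o_P(\sqrt n)$, by $nh^8\to0$ and B(iii). ∎

### S4. Proof of Theorem 1

We finish with the standard comparison argument for a quadratic expansion; see Sherman (1994).

Since $Z^\top\beta_0=0$, we have $V\beta_0=0$. If $a\perp\beta_0$ and $a^\top Va=0$, then $a^\top x$ is a function of $x^\top\beta_0$ almost everywhere on the ball used in S2, so $a=0$. Hence $V$ is positive definite on $\beta_0^\perp$. By the central limit theorem,
$$\theta^*=V^+n^{-1/2}\mathbf G^\top\mathbf e\xrightarrow{D}N(0,V^+WV^+).$$

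Parametrize the unit vectors $\beta_0+\delta$ near $\beta_0$ by $\theta=\sqrt n(I-\beta_0\beta_0^\top)\delta$. Then $\delta=\theta/\sqrt n-\|\delta\|^2\beta_0/2$, and Proposition 2 reads
$$Q(\beta_0+\delta)-Q(\beta_0)=(\theta-\theta^*)^\top V(\theta-\theta^*)-\theta^{*\top}V\theta^*+o_P(1+\|\theta\|^2).$$
With probability tending to one, the unit vector with parameter $\theta^*$ lies in $\Theta$ and within $h/L^2$ of $\beta_0$. By Proposition 1, so does $\hat\beta$; call its parameter $\hat\theta$. Comparing $Q$ at these two points gives
$$c\|\hat\theta-\theta^*\|^2\le o_P(1+\|\hat\theta-\theta^*\|^2).$$
Therefore $\hat\theta=\theta^*+o_P(1)$, and $\sqrt n(\hat\beta-\beta_0)=\theta^*+o_P(1)$. ∎
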